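\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,cite,hyperref}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\tis}{\tau_{\rm IS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Sharp Round Complexity of Convex Federated Learning under Label Skew, and When Local Importance Sampling Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
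Under label skew, each client in federated learning holds only some of the classes, and local importance sampling tries to compensate by reweighting them. We determine how many communication rounds label skew costs, including the leading constant. For every assignment of classes to $K$ clients, with smooth convex class losses and weight decay $\mu$, the optimal number of rounds is $(\frac14\sqrt{\tau^*/\mu}+O(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$. The $O(1)$ term is bounded by an absolute constant, and $\tau^*$ is the value of a variational problem with one orthogonal projection per client. This holds for gradient-span methods with unlimited local work and messages, and the lower bound extends to arbitrary randomized algorithms. We then give an explicit algorithm whose sampling probabilities solve a semidefinite program. It attains the same formula with the value $\tis$ of that program in place of $\tau^*$. We prove $\tau^*\le\tis\le32\ln(4K)\,\tau^*$, show that the logarithm cannot be removed, and prove equality for the standard symmetric splits. If the clients hold all $s$-subsets of $C$ equally weighted $L$-smooth classes, both values equal $L(C-s)/(s(C-1))$.
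\end{abstract}

\section{Introduction}
\subsection{Background}
In federated learning (FL), clients train on their own data and a server combines the results in synchronous rounds \cite{fedavg}. Rounds are usually far more expensive than local computation. How many can be saved by working locally depends on how the data are divided.

A standard model of heterogeneous data is \emph{label skew} \cite{fedavg,zhao}. A class looks the same wherever it is stored, but each client sees only a few classes. Local objectives can then differ greatly, although they are all built from the same class losses. One would like to know how much this shared structure is worth.

\subsection{Motivation}
Zhu \textit{et al.} \cite{isfl} proposed ISFL, in which each client resamples its classes according to the global class proportions and class-wise gradient Lipschitz constants. Their probabilities are chosen client by client, to minimize one factor in an upper bound for nonconvex losses. That bound also contains a term that does not vanish with the step size, and it has no accompanying lower bound. Two basic questions therefore remain.
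\begin{enumerate}
\item Given which client holds which class, how many rounds are necessary and sufficient?
\item Which local importance sampling (IS) probabilities should be used, and do they attain that number?
\end{enumerate}
We study these questions for smooth convex class losses with weight decay. The answers depend on how the label sets of different clients overlap, which no client-by-client criterion can detect.

\subsection{Related Work}
Importance sampling for convex FL was analyzed by Rizk \textit{et al.} \cite{rizk}. The closest lower bounds are those of Arjevani and Shamir \cite{as}, whose span model we adapt. They treat unrelated clients and clients with $\delta$-similar Hessians, where the bound is of order $\sqrt{\delta/\mu}\,\ln(1/\varepsilon)$. Methods that exploit similarity include DANE \cite{dane}, SCAFFOLD \cite{scaffold} and accelerated schemes \cite{kovalev,jiang}. Recent work gives sharp rates for SCAFFOLD \cite{tovmasyan} and minimax rates under interpolation \cite{novoselov}. Lee \textit{et al.} \cite{lee} obtain nearly matching bounds for randomly allocated, partly replicated samples. These results do not determine the complexity of a prescribed pattern of overlaps.

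Several of our tools have precedents. Drori \cite{drori} and Drori and Taylor \cite{dt} obtained exact constants for centralized optimization from non-quadratic hard functions. Our extension to randomized algorithms uses random embeddings, as in \cite{ws,cdhs}. Our general upper bound is an exponentially weighted energy estimate in the style of Agmon \cite{agmon}. Our algorithm uses corrected local problems as in DANE. Its analysis is related to those of Peaceman--Rachford splitting \cite{gb}, Point-SAGA \cite{defazio} and geometric descent \cite{bls}. The second singular value of a data assignment also appears in gradient coding \cite{raviv}, where it controls the error caused by stragglers.

\subsection{Contributions \& Paper Organization}
\begin{itemize}
\item We determine the round complexity of every label pattern, for arbitrary class proportions and class-wise Lipschitz constants. The coefficient of $\ln(1/\varepsilon)$ is found up to an \emph{additive} absolute constant (Theorem~\ref{thm:main}).
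\item We formulate the joint choice of sampling probabilities as a semidefinite program (SDP), and give an algorithm whose rate is governed by its value (Theorem~\ref{thm:alg}).
\item We show that this rate is always within $O(\sqrt{\log K})$ of optimal, and that a gap of this order occurs for some patterns (Theorem~\ref{thm:gap}).
\item For block designs, edge-transitive patterns and all two-client patterns, we show that the algorithm attains the optimal leading constant, which we compute (Theorem~\ref{thm:closed}).
\end{itemize}
Section~\ref{sec:pre} describes the model and Section~\ref{sec:res} states the results. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:eval} evaluates the formulas on common splits, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Preliminaries and Problem Framework}
\label{sec:pre}
Table~\ref{tab:not} collects the notation. Vector norms are Euclidean and matrix norms are spectral.

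\begin{table}[htbp]
\centering
\caption{\upshape Main notation.}
\label{tab:not}
\begin{tabular}{c|l}
\toprule
Notation & Description\\
\midrule
$K$, $C$ & Numbers of clients and classes.\\
$S_k$ & Classes held by client $k$.\\
$\cK_i$ & Clients that hold class $i$.\\
$\Delta$ & Largest number of holders, $\max_i|\cK_i|$.\\
$p_i$, $\ell_i$ & Global proportion and loss of class $i$.\\
$L_i$ & Lipschitz constant of $\nabla\ell_i$.\\
$f_i$, $a_i$ & The products $p_i\ell_i$ and $p_iL_i$.\\
$L$, $\kappa$ & $\sum_ia_i$ and $1+L/\mu$.\\
$q_i^k$ & Probability that client $k$ samples class $i$.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Federated Learning under Label Skew}
For a known $\mu>0$, we seek the minimizer $\theta^*\in\R^d$ of
\begin{equation}
F(\theta)=\sum_{i=1}^Cf_i(\theta)+\frac\mu2\|\theta\|^2,\qquad f_i=p_i\ell_i .
\end{equation}
Client $k$ can evaluate $\ell_i$ and $\nabla\ell_i$ exactly when $i\in S_k$. Every class has at least one holder. We call $(S_1,\dots,S_K)$ the \emph{label pattern}. As in the class-wise formulation of \cite{isfl}, all holders of a class share the same class loss.

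\begin{assumption}[Class-wise smoothness]
\label{ass}
Each $\ell_i$ is convex and has an $L_i$-Lipschitz gradient, with $a_i=p_iL_i>0$.
\end{assumption}

The pattern and the numbers $a_i$ are known to the algorithm. An \emph{instance} is a choice of $d$ and of losses satisfying Assumption~\ref{ass}.

\subsection{Local Importance Sampling}
A \emph{sampling scheme} is a nonnegative $C\times K$ matrix $W$ whose rows sum to one, with $W_{ik}=0$ for $i\notin S_k$. It divides each class among its holders. Client $k$ trains on $\sum_iW_{ik}f_i$. Up to a scalar, this is its expected loss under the class probabilities
\begin{equation}
\label{eq:q}
q_i^k=\frac{p_iW_{ik}}{\sum_jp_jW_{jk}} .
\end{equation}
If the local class proportions are $p_i^k$, the IS weights in the sense of \cite{isfl} are $q_i^k/p_i^k$. A client with a zero column is idle.

\subsection{Communication Model}
In each round the clients query their own class losses and then share all they have learned. Call a subspace \emph{invariant} for $f$ if $\nabla f$ maps it into itself. Put $V_0=\{0\}$. Let $V_{r,k}$ be the smallest subspace that contains $V_r$ and is invariant for every $f_i$ with $i\in S_k$, and put
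\begin{equation}
V_{r+1}=V_{r,1}+\dots+V_{r,K}.
\end{equation}
In a \emph{span method}, client $k$ queries only points of $V_{r,k}$ in round $r+1$, and the output after $R$ rounds lies in $V_R$. The number of queries and the size of messages are unrestricted. This covers local gradient steps with any class sampling rule, control variates, momentum and exact local proximal steps.

Let $R^*(\varepsilon)$ be the least number of rounds in which some span method guarantees
\begin{equation}
\label{eq:goal}
\|\hat\theta-\theta^*\|^2\le\varepsilon\|\theta^*\|^2
\end{equation}
on all instances with the given pattern, $a_i$ and $\mu$.

\section{Theoretical Results}
\label{sec:res}
\subsection{Round Complexity of an Arbitrary Label Pattern}
For nonempty compact convex sets $A_1,\dots,A_C$ in a Euclidean space, define their \emph{dispersion} by
\begin{equation}
\disp(A_i)=\min_m\sum_{i=1}^Ca_i\dist^2(m,A_i).
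\end{equation}

\begin{definition}[Effective smoothness]
\label{def}
A \emph{configuration} consists of a finite-dimensional Euclidean space $H$, a unit vector $e\in H$ and orthogonal projections $P_1,\dots,P_K$ on $H$. An \emph{$i$-word} is a product $\Pi=P_{k_1}\cdots P_{k_j}$ with $j\ge1$ and $k_1,\dots,k_j\in\cK_i$. Let $\cO_i$ be the closed convex hull of the vectors $\Pi e$ over all $i$-words, and let $\cO_i'$ be its orthogonal projection onto $e^\perp$. The \emph{value} of the configuration is $4\disp(\cO_i')$. The supremum of all values is denoted by $\tau^*$.
\end{definition}

The component of $P_ke$ orthogonal to $e$ has norm at most $1/2$, so $0\le\tau^*\le L$.

\begin{theorem}[Round complexity]
\label{thm:main}
Let $\Lambda=\frac14\sqrt{\tau^*/\mu}$. For every label pattern, all $a_i,\mu>0$ and all $\varepsilon\in(0,1)$,
\begin{equation}
\label{eq:main}
(\Lambda-100)\ln\frac1\varepsilon\le R^*(\varepsilon)\le2+(\Lambda+7)\ln\frac{16\kappa^3}{\varepsilon}.
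\end{equation}
The lower bound does not need the span restriction. For every finite $Q$ there are a dimension $d$ and a distribution of instances on which every randomized algorithm with at most $Q$ oracle calls and fewer than $(\Lambda-100)\ln(1/\varepsilon)$ rounds violates \eqref{eq:goal} with probability at least $0.99$.
\end{theorem}

Appendix~\ref{app:A} contains the proof.

\begin{remark}[Meaning of $\tau^*$]
Think of $e$ as the part of $\theta^*$ that is uncovered in one round, and of $P_ke$ as the part that client $k$ can see. Projecting onto an invariant subspace never increases a convex loss. Hence class $i$ accepts every point of $\cO_i$ as a substitute for $e$. The dispersion measures how far the classes are from accepting a common substitute. Disagreement along $e$ is discarded, because it only lets one class run a fraction of a round ahead of another.
\end{remark}

\subsection{Optimal Importance Sampling Strategies}
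Let $B=\diag(a)-aa^\top/L$, which is positive semidefinite. We choose the sampling scheme by solving
\begin{equation}
\label{eq:sdp}
\tis=\min_{W,\,t}\ \sum_{k=1}^Kt_k\quad\text{s.t.}\quad W^\top BW\preceq\diag(t),
\end{equation}
over sampling schemes $W$ and $t\in\R^K$. By the Schur complement, this is an SDP with a matrix constraint of order $C+K$.

\begin{theorem}[Rate of local IS]
\label{thm:alg}
Let $(W,t)$ be feasible in \eqref{eq:sdp}, with $\tau=\sum_kt_k>0$. Algorithm~\ref{alg} is a span method and achieves \eqref{eq:goal} within
\begin{equation}
2+\Big(\frac14\sqrt{\frac\tau\mu}+1\Big)\ln\frac{\kappa^2}{\varepsilon}
\end{equation}
rounds. In each round after the first, a client solves one regularized problem under the fixed probabilities \eqref{eq:q}.
\end{theorem}

The next theorem compares this guarantee with the best possible one.

\begin{theorem}[Distance from optimality]
\label{thm:gap}
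For every label pattern and all $a_i>0$,
\begin{equation}
\label{eq:gap}
\tau^*\le\tis\le32\ln(4\Delta)\,\tau^* .
\end{equation}
There are an absolute constant $c$ and patterns with arbitrarily large $K$ for which $\tis\ge L/4$ and $\tau^*\le cL/\ln K$.
\end{theorem}

For many patterns there is no gap. Let $N$ be the $C\times K$ incidence matrix. Call a pattern \emph{regular} if every client holds $s$ classes and every class has $\Delta$ holders. In that case let $\sigma$ be the second singular value of $N/\sqrt{s\Delta}$. A regular pattern is a \emph{design} if every two classes have the same number of common holders. It is \emph{edge-transitive} if the relabelings of classes and clients that preserve $N$ act transitively on the pairs $(i,k)$ with $i\in S_k$.

\begin{theorem}[Closed forms]
\label{thm:closed}
In (a) and (b), suppose that $a_i=L/C$ for all $i$ and that every client holds $s$ classes, where $1\le s<C$.
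\begin{enumerate}
\item[(a)] We have $\tau^*\ge L\frac{C-s}{s(C-1)}$. For designs, both $\tau^*$ and $\tis$ equal this value.
\item[(b)] For edge-transitive patterns, $\tau^*=\tis=L\sigma^2$.
\item[(c)] Let $K=2$, with arbitrary $a_i$. Let $\alpha_1,\alpha_2>0$ be the sums of $a_i$ over the classes held only by client $1$ and only by client $2$. Then $\tau^*=\tis=4\alpha_1\alpha_2/(\alpha_1+\alpha_2)$.
\end{enumerate}
For designs and in (b), $W=N/\Delta$ is optimal. In (c), it is optimal to take $W_{ik}=\alpha_k/(\alpha_1+\alpha_2)$ for each shared class.
\end{theorem}

Theorems~\ref{thm:alg}--\ref{thm:closed} are proved in Appendix~\ref{app:B}.

\begin{remark}[Sampling is a joint problem]
In part (c), the weight that a client gives to a shared class depends on the proportions and Lipschitz constants of classes that it does not hold. Unlike the problem in \cite{isfl}, problem \eqref{eq:sdp} does not separate over clients.
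\end{remark}

\section{Algorithm Design}
\label{sec:alg}
\subsection{Local IS with Class-Wise Corrections}
Algorithm~\ref{alg} keeps one vector $g_i$ per class, which estimates $\nabla f_i(\theta^*)$. The global model is read off from the optimality condition $\mu\theta^*=-\sum_i\nabla f_i(\theta^*)$.

\begin{algorithm}[htbp]
\caption{Local IS with class-wise corrections.}
\label{alg}
{\bf Input:} a feasible pair $(W,t)$ with $\tau=\sum_kt_k>0$.
\begin{algorithmic}[1]
\State $\eta\gets1/(1+\frac14\sqrt{\tau/\mu})$
\State $\lambda_k\gets t_k\sqrt{\mu/\tau}+(\mu/L)\sum_ia_iW_{ik}$ for each $k$
\State Collect $g_i\gets\nabla f_i(0)$ for each $i$ \Comment{first round}
\For{each further round}
\State $m\gets-\mu^{-1}\sum_ig_i$
\State Each client $k$ finds the minimizer $\theta_k$ of
\Statex \qquad\quad $\sum_iW_{ik}\big(f_i(\theta)-\ip{g_i}{\theta}\big)+\frac{\lambda_k}{2}\|\theta-m\|^2$
\Statex \qquad (an idle client takes $\theta_k=m$)
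\State $y_i\gets\sum_kW_{ik}(\theta_k-m)$
\State $d_i\gets\sum_kW_{ik}\nabla f_i(\theta_k)-g_i$
\State $z_i\gets2d_i/a_i+\mu^{-1}\sum_jd_j-y_i$
\State $g_i\gets g_i+\frac{\eta a_i}{2}\big(z_i-\frac{1}{L+\mu}\sum_ja_jz_j\big)$
\EndFor
\end{algorithmic}
{\bf Output:} $\hat\theta=-\mu^{-1}\sum_ig_i$.
\end{algorithm}

\subsection{Practical Issues}
The SDP is solved once, and its size does not depend on the model dimension. In each round, an active client $k$ downloads the single vector $m+\lambda_k^{-1}\sum_iW_{ik}g_i$. It uploads its model and at most $|S_k|$ class gradients. The server stores $C$ vectors and must know the label sets. Our analysis assumes that the local problems are solved exactly.

The method behind the general upper bound in Theorem~\ref{thm:main} explores all of $V_{r,k}$. It identifies the information limit of the model and is not a practical procedure.

\section{Evaluation on Standard Label Patterns}
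\label{sec:eval}
The comparisons below are analytical. Table~\ref{tab:ex} lists $\sqrt{\tau^*/L}$, the leading coefficient of the optimal round count relative to the case of one class per client. By Theorem~\ref{thm:closed}, Algorithm~\ref{alg} attains every entry.

\begin{table}[htbp]
\centering
\caption{\upshape Ten classes with equal $a_i$.}
\label{tab:ex}
\begin{tabular}{l|c|c}
\toprule
Label sets of the clients & $s$ & $\sqrt{\tau^*/L}$\\
\midrule
Single classes & 1 & $1$\\
Five disjoint pairs & 2 & $1$\\
Consecutive pairs on a cycle & 2 & $\cos(\pi/10)$\\
All pairs & 2 & $2/3$\\
All sets of five classes & 5 & $1/3$\\
All sets of nine classes & 9 & $1/9$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with Other Measures of Heterogeneity}
In the three rows with $s=2$, every client samples two classes uniformly. The distance $\sum_i(p_i-q_i^k)^2$ used in \cite{isfl} is the same in all three, yet their complexities differ.

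Hessian similarity does not give the right rate either. Suppose that the clients hold all $s$-subsets, with $s\le C/2$. If half of the class losses have Hessian $LI$ and the others have Hessian zero, the root-mean-square dissimilarity is of order $L/\sqrt s$. A guarantee of order $\sqrt{\delta/\mu}$ then saves a factor of order $s^{1/4}$, whereas Algorithm~\ref{alg} saves a factor of order $s^{1/2}$.

\subsection{Comparison with Quadratic Losses}
Quadratic instances cannot prove Theorem~\ref{thm:main}. If the losses are quadratic and every $s$ classes share a client, then every product of at most $s$ class Hessians maps $V_r$ into $V_{r+1}$. One round thus covers $s$ conjugate gradient steps, and the coefficient of $\ln(1/\varepsilon)$ is at most $\sqrt\kappa/(4s)$. For $s=C/2$ and large $\kappa$, general convex losses are harder by a factor of order at least $\sqrt C$.

\section{Conclusion}
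\label{sec:con}
For smooth convex class losses with weight decay, the communication cost of any label pattern is governed by one number, $\tau^*$. Local importance sampling with class-wise corrections attains the sharp leading constant on the standard symmetric splits, and is within $O(\sqrt{\log K})$ of optimal on all patterns.

We do not know how to compute $\tau^*$ exactly in general, or how to attain it efficiently when $\tau^*<\tis$. The model also leaves out finite-sample differences between the holders of a class, and the upper bounds do not cover the nonconvex losses considered in \cite{isfl}.

\appendices

\section{Proof of the Round Complexity Theorem}
\label{app:A}
\subsection{Proof Preparations}
For quantities indexed by classes, a bar denotes the mean with weights $a_i/L$.

\begin{lemma}
\label{lem:disp}
Let $A_1,\dots,A_C$ be nonempty compact convex sets.
\begin{enumerate}
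\item[(a)] There are $m$ and $u_1,\dots,u_C$ such that $\sum_ia_iu_i=0$, $\sum_ia_i\|u_i\|^2=\disp(A_i)$, and
\[
\ip{u_i}{y-m}\ge\|u_i\|^2\quad\text{for all }y\in A_i.
\]
If all $A_i$ lie in the unit ball, then $\|m\|\le1$ and $\|u_i\|\le2$.
\item[(b)] If $\sum_ig_i=0$ and $\ip{g_i}{y}\ge b_i$ on $A_i$, then
\[
\sum_ib_i\le\Big(\disp(A_i)\sum_i\|g_i\|^2/a_i\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m$ attain the dispersion, let $y_i$ be its nearest point in $A_i$, and put $u_i=y_i-m$. Optimality of $m$ gives $m=\bar y$, and optimality of $y_i$ gives $\ip{u_i}{y-y_i}\ge0$ on $A_i$. This proves (a). For (b), we have $\sum_ib_i\le\sum_i\ip{g_i}{y_i}=\sum_i\ip{g_i}{u_i}$, and Cauchy--Schwarz finishes the proof.
\end{proof}

A convex $f$ with $a$-Lipschitz gradient satisfies \cite[Thm.~2.1.5]{nesterov}
\begin{equation}
\label{eq:coco}
f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\frac{\|\nabla f(y)-\nabla f(x)\|^2}{2a}.
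\end{equation}

\begin{lemma}
\label{lem:proj}
For such an $f$, let $\Pi$ be a nonempty product of orthogonal projections onto invariant subspaces, all contained in a subspace $V$. Then, for every $\theta$,
\[
\ip{\nabla f(\theta)}{\theta-\Pi\theta}\ge\dist^2(\nabla f(\theta),V)/a .
\]
\end{lemma}
\begin{proof}
If $P$ projects onto an invariant subspace, then $\ip{\nabla f(Px)}{x-Px}=0$, so $f(Px)\le f(x)$ for every $x$. Now let $P$ be the factor of $\Pi$ that is applied first, and let $b=\dist^2(\nabla f(\theta),V)/(2a)$. Both $\nabla f(P\theta)$ and $\nabla f(\Pi\theta)$ lie in $V$. Hence \eqref{eq:coco} gives
\begin{align*}
f(\theta)&\ge f(P\theta)+b\ge f(\Pi\theta)+b,\\
f(\Pi\theta)&\ge f(\theta)+\ip{\nabla f(\theta)}{\Pi\theta-\theta}+b .
\end{align*}
Add the two lines.
\end{proof}

\subsection{The Upper Bound}
Fix an instance and $R\ge1$. Put $D=\|\theta^*\|$, $g_i=\nabla f_i(\theta^*)$, $\delta=1/(\Lambda+7)$ and $\beta=1/(1-\delta)$.

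\emph{Step 1: one inequality for all rounds.}
Write $V_1^\perp=H_1\oplus\dots\oplus H_R$, where $H_r=V_{r+1}\cap V_r^\perp$ for $r<R$ and $H_R=V_R^\perp$. Let $x_r$ and $g_{i,r}$ be the components of $\theta^*$ and $g_i$ in $H_r$. Define a block-diagonal projection $P_k$ on $V_1^\perp$. On $H_r$ with $r<R$ it projects onto $V_{r,k}\cap V_r^\perp$, and on $H_R$ it is the identity. For every $i$-word $\Pi$ and $1\le r\le R$,
\begin{equation}
\label{eq:level}
\ip{g_{i,r}}{\Pi x_r}+\sum_{j>r}\frac{\|g_{i,j}\|^2}{a_i}\le\sum_{j\ge r}\ip{g_{i,j}}{x_j}.
\end{equation}
For $r<R$, this is Lemma~\ref{lem:proj} for the subspaces $V_{r,k}\subseteq V_{r+1}$ with $k\in\cK_i$. For $r=R$ it is an identity.

Put $X=\sum_r\beta^{r/2}x_r$, $G_i=\sum_r\beta^{r/2}g_{i,r}$ and $\hat g_i=\sum_rg_{i,r}$. Optimality of $\theta^*$ gives $\sum_iG_i=-\mu X$. Multiply \eqref{eq:level} by $\delta\beta^r$ and sum over $r$, using $\delta\sum_{r=1}^j\beta^r=\beta^j-1$. The result is
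\[
\delta\ip{G_i}{\Pi X}+\frac{(1-\delta)\|G_i\|^2-\|\hat g_i\|^2}{a_i}
\le\ip{G_i}{X}-\ip{\hat g_i}{\theta^*}.
\]
Since $\nabla f_i(0)\in V_1$, we have $\|\hat g_i\|\le a_iD$. Therefore
\begin{equation}
\label{eq:single}
(1-\delta)\|G_i\|^2/a_i\le\ip{G_i}{X-\delta Y_i}+2a_iD^2
\end{equation}
for every $Y_i$ in the closed convex hull of the vectors $\Pi X$, taken over all $i$-words.

\emph{Step 2: choice of the $Y_i$.}
If $X=0$, then $\theta^*\in V_1$ and \eqref{eq:tail} below is trivial. Otherwise apply Definition~\ref{def} to the space $V_1^\perp\oplus\R$, the projections $P_k\oplus0$ and the direction of $\tilde X=(X,\sqrt\delta\|X\|)$. This gives admissible points $Y_i$, with decompositions $(Y_i,0)=c_i\tilde X+n_i$ and $n_i\perp\tilde X$, such that
\[
\sum_ia_i\|n_i-\bar n\|^2\le\tfrac14\tau^*(1+\delta)\|X\|^2 .
\]
Here $\|Y_i\|\le\|X\|$ and $|c_i|\le1$. Put $d_i=c_i-\bar c\in[-2,2]$ and $\omega_i=Y_i-\bar Y-d_iX$. Then $n_i-\bar n=(\omega_i,-\sqrt\delta\,d_i\|X\|)$. For $w_i=\omega_i+\delta d_i\bar Y$, Cauchy--Schwarz gives $\|w_i\|^2\le(1+\delta)\|n_i-\bar n\|^2$. Thus
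\begin{equation}
\label{eq:w}
\sum_ia_i\|w_i\|^2\le\tfrac14\tau^*(1+\delta)^2\|X\|^2,
\end{equation}
and direct expansion shows that
\begin{equation}
\label{eq:split}
X-\delta Y_i=(1-\delta d_i)(X-\delta\bar Y)-\delta w_i .
\end{equation}

\emph{Step 3: summation over classes.}
Let $E=\sum_i\|G_i\|^2/a_i$ and $\Phi=E+\mu\|X\|^2$. By \eqref{eq:w},
\[
\sum_i|\ip{G_i}{w_i}|\le\tfrac12(1+\delta)\sqrt{\tau^*E}\,\|X\|\le(1+\delta)\Lambda\Phi .
\]
Also $\sum_i\ip{G_i}{X-\delta\bar Y}\le-(1-\delta)\mu\|X\|^2$. Substitute \eqref{eq:split} into \eqref{eq:single}, divide by $1-\delta d_i\in[1-2\delta,1+2\delta]$, and sum over $i$:
\[
\frac{1-\delta}{1+2\delta}\,\Phi\le\frac{\delta(1+\delta)\Lambda\Phi+2LD^2}{1-2\delta}.
\]
We have $(1-\delta)(1-2\delta)/(1+2\delta)\ge1-5\delta$. Since $\delta\Lambda=1-7\delta$, we also have $\delta(1+\delta)\Lambda\le1-6\delta$. Hence $\delta\Phi\le2LD^2$, and
\begin{equation}
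\label{eq:tail}
\dist^2(\theta^*,V_R)=\|x_R\|^2\le2\kappa(\Lambda+7)(1-\delta)^RD^2 .
\end{equation}

Consider the method in which client $k$ reports its losses and gradients on all of $V_{r,k}$ in round $r+1$. After $R+1$ rounds the server knows $F$ on $V_R$ and returns its minimizer $\hat\theta$ there. Strong convexity and smoothness give $\|\hat\theta-\theta^*\|^2\le\kappa\dist^2(\theta^*,V_R)$. As $\Lambda+7\le8\kappa$, the upper bound in \eqref{eq:main} follows. \hfill$\square$

\subsection{The Lower Bound for Span Methods}
\label{app:lower}
We may assume $\Lambda>100$. Choose a configuration whose value $\tau$ satisfies $\Lambda_0:=\frac14\sqrt{\tau/\mu}\ge\max\{100,\Lambda-1\}$. Lemma~\ref{lem:disp}(a) gives $m,u_i\in e^\perp$ with $\|m\|\le1$, $\|u_i\|\le2$, $\sum_ia_iu_i=0$, $\sum_ia_i\|u_i\|^2=\tau/4$, and
\begin{equation}
\label{eq:sep}
\ip{u_i}{\Pi e}\ge\ip{u_i}{m}+\|u_i\|^2\quad\text{for every $i$-word }\Pi .
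\end{equation}

\emph{Step 1: the decay rate.}
Choose $\delta$ with
\begin{equation}
\label{eq:delta}
(1+21\delta)\mu=(1-20\delta)\delta^2\tau/16 .
\end{equation}
For $b=1/\delta$ this reads $b^2(b+21)-\Lambda_0^2(b-20)=0$. The left side is positive at $b=\Lambda_0$. At $b=\Lambda_0-25$ it equals $-9\Lambda_0^2+825\Lambda_0-2500<0$. So there is a solution with $1/\delta\ge\Lambda_0-25\ge75$. Put $\nu=\mu/L$. Since $\tau\le L$, \eqref{eq:delta} gives $\nu\le\delta^2/16$.

\emph{Step 2: one level.}
Work in $H'=H\oplus\R$ and extend each $P_k$ by zero. Define
\begin{align*}
x&=(e,\sqrt\delta),\qquad
h_i=\big(-\tfrac\delta2u_i-\nu e,\ \gamma_i/\sqrt\delta\big),\\
\gamma_i&=(1+20\delta)\nu-\tfrac{\delta^2}{2}\ip{u_i}{m}-(1-20\delta)\tfrac{\delta^2}{4}\|u_i\|^2,
\end{align*}
and $z_i=x-h_i$. By \eqref{eq:delta}, $\sum_ia_i\gamma_i=-\delta\mu$, so
\begin{equation}
\label{eq:balance}
\sum_ia_ih_i=-\mu x .
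\end{equation}
We claim that
\begin{equation}
\label{eq:one}
\delta\ip{h_i}{\Pi z_i}\le\ip{h_i}{z_i}\quad\text{for every $i$-word }\Pi .
\end{equation}
As $\|\Pi\|\le1$, it suffices to show $\ip{h_i}{x-\delta\Pi x}\ge(1+\delta)\|h_i\|^2$. By \eqref{eq:sep},
\begin{align*}
\ip{h_i}{x-\delta\Pi x}
&\ge\gamma_i-(1+\delta)\nu+\tfrac{\delta^2}{2}\big(\ip{u_i}{m}+\|u_i\|^2\big)\\
&=19\delta\nu+(1+20\delta)\tfrac{\delta^2}{4}\|u_i\|^2 .
\end{align*}
On the other hand, $\|h_i\|^2=\frac{\delta^2}{4}\|u_i\|^2+\nu^2+\gamma_i^2/\delta$ and $|\gamma_i|\le2\nu+\delta^2\|u_i\|$. Therefore
\begin{align*}
(1+\delta)\|h_i\|^2
&\le(1+\delta)\tfrac{\delta^2}{4}\|u_i\|^2+18\nu^2/\delta+4\delta^3\|u_i\|^2\\
&\le2\delta\nu+(1+17\delta)\tfrac{\delta^2}{4}\|u_i\|^2 ,
\end{align*}
which proves \eqref{eq:one}.

\emph{Step 3: the instance.}
Take $R+1$ copies of $H'$, called levels $0,\dots,R$. Define $\iota(v)=(s_0v,\dots,s_Rv)$, where $s_r^2=(1-\delta)^r$ for $r<R$ and $s_R^2=(1-\delta)^R/\delta$. Then $\sum_{j\ge r}s_j^2=(1-\delta)^r/\delta$.

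For $r<R$, let $U_{r,k}$ consist of the vectors that are arbitrary below level $r$, lie in the range of $P_k$ at level $r$, and vanish above it. Let $A_i$ be the closed convex hull of $\iota(z_i)$ and its images under all products of projections onto the spaces $U_{r,k}$ with $k\in\cK_i$. Set
\begin{equation}
f_i(\theta)=\frac{a_i}{2}\dist^2(\theta,A_i).
\end{equation}
This function is convex, and its gradient $a_i(\theta-\operatorname{proj}_{A_i}\theta)$ is $a_i$-Lipschitz.

For $k\in\cK_i$, projection onto $U_{r,k}$ maps $A_i$ into itself. So the nearest point of $A_i$ to any $\theta\in U_{r,k}$ lies in $U_{r,k}$, and this space is invariant for $f_i$. By induction $V_{r,k}\subseteq U_{r,k}$. Hence all vectors in $V_R$ vanish at level $R$.

To identify $\theta^*$, let $T$ be a nonempty product of the projections defining $A_i$, and let $r$ be the least level among its factors. Then $T$ acts as the identity below level $r$, as an $i$-word $\Pi$ at level $r$, and as zero above it. By \eqref{eq:one},
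\[
\ip{\iota(h_i)}{(I-T)\iota(z_i)}
=(1-\delta)^r\Big(\frac{\ip{h_i}{z_i}}{\delta}-\ip{h_i}{\Pi z_i}\Big)\ge0 .
\]
Since $\iota(x)-\iota(z_i)=\iota(h_i)$, the nearest point of $A_i$ to $\iota(x)$ is $\iota(z_i)$. Thus $\nabla f_i(\iota(x))=a_i\iota(h_i)$, and \eqref{eq:balance} gives $\theta^*=\iota(x)$.

Level $R$ of $\theta^*$ has squared norm $(1-\delta)^R\|\theta^*\|^2$. So \eqref{eq:goal} requires $(1-\delta)^R\le\varepsilon$, and hence
\begin{equation}
\label{eq:27}
R\ge(1/\delta-1)\ln(1/\varepsilon)\ge(\Lambda-27)\ln(1/\varepsilon).
\end{equation}
This proves the lower bound in \eqref{eq:main}. \hfill$\square$

\subsection{Extension to Randomized Algorithms}
Say that a $C^1$ function $f$ has \emph{curvature in} $[b,b']$ if $\ip{\nabla f(x)-\nabla f(y)}{x-y}/\|x-y\|^2\in[b,b']$ for all $x\ne y$. Its gradient is then $\max\{|b|,|b'|\}$-Lipschitz.

For any $\rho,\varsigma>0$ there is a smooth $\vartheta:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[\rho,\infty)$, and satisfies $|s\vartheta'(s)|+|s^2\vartheta''(s)|\le\varsigma$. It suffices to take a slowly varying function of $\ln s$. We call $\vartheta$ a \emph{slow cutoff}.

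\begin{lemma}
\label{lem:flat}
Let $f:\R^n\to\R$ have curvature in $[0,a]$, let $\mathcal U$ be a finite family of invariant subspaces, and let $\zeta>0$. There are $\rho_0>0$ and a function $\tilde f$ with curvature in $[-\zeta,a+\zeta]$ such that $\|\nabla\tilde f-\nabla f\|\le\zeta$ everywhere, and $\tilde f(x)=\tilde f(P_Ux)$ whenever $U\in\mathcal U$ and $\dist(x,U)<\rho_0$.
\end{lemma}
\begin{proof}
Close $\mathcal U$ under intersections and process its members in order of nondecreasing dimension. We maintain two properties of the current function $f$. All members are invariant, and $f=f\circ P_U$ within some fixed distance of each processed $U$.

To process $U$, write $x=x_\parallel+x_\perp$ along $U\oplus U^\perp$. Replace $f$ by $f\circ T$, where $T(x)=x_\parallel+\vartheta(\|x_\perp\|)x_\perp$ for a slow cutoff $\vartheta$. The new function depends only on $x_\parallel$ near $U$.

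The Jacobian $DT$ is symmetric, with norm at most $1+\varsigma$. The second derivative $D^2T$ takes values in $U^\perp$ and has norm $O(\varsigma/\|x_\perp\|)$. Since $U$ is invariant, the $U^\perp$ component of $\nabla f(T(x))$ is $O(\|x_\perp\|)$. By the chain rule along segments, the curvature interval widens by $O(\varsigma)$. The gradient changes by $O(\rho)$. Both changes can be made arbitrarily small.

Now let $U'\in\mathcal U$. If $U'\supseteq U$, then $T$ and $DT(x)$, for $x\in U'$, map $U'$ into itself, so $U'$ stays invariant. Otherwise $U\cap U'$ has already been processed. If $\dist(x,U')<\rho$ and $T(x)\ne x$, then also $\dist(x,U)<\rho$. In finite dimension it follows that $x$ and $T(x)$ are within $O(\rho)$ of $U\cap U'$. They have the same projection onto it, so $f(T(x))=f(x)$ for small $\rho$. Thus $f$ is unchanged near $U'$. This second case includes every previously processed subspace, so both properties are preserved.
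\end{proof}

Let $R<(\Lambda-100)\ln(1/\varepsilon)$. Build the instance of Appendix~\ref{app:lower} with parameters $(1-2\eta)a_i$ and $\mu+\eta L$, for a small $\eta>0$. Denote its dimension by $n$ and its minimizer by $x^*$. The modified $\Lambda$ tends to $\Lambda$ as $\eta\to0$. By \eqref{eq:27} we may therefore assume
\begin{equation}
\label{eq:strict}
\|x_R^*\|^2>\varepsilon\|x^*\|^2,
\end{equation}
where $x_R^*$ is the component at level $R$.

Apply Lemma~\ref{lem:flat} to each $f_i$ and the spaces $U_{r,k}$ with $k\in\cK_i$, taking a common $\rho_0$. For a uniformly random linear isometry $J:\R^n\to\R^d$, put
\begin{equation}
\hat f_i(\theta)=\chi(\|\theta\|)\tilde f_i(J^\top\theta)+\frac{\eta a_i}{2}\|\theta\|^2 .
\end{equation}
Here $1-\chi$ is a slow cutoff, rescaled so that $\chi=1$ on $[0,1+4\|x^*\|]$. It vanishes beyond a radius $\rho_1$ that is independent of $d$.

The function $\tilde f_i$ grows at most quadratically and its gradient at most linearly. Multiplication by $\chi$ therefore widens its curvature interval by $O(\varsigma)$, uniformly in $d$. For small $\zeta$ and $\varsigma$, each $\hat f_i$ has curvature in $[0,a_i]$, so we have a valid instance. Its objective has gradient of norm at most $C\zeta$ at $Jx^*$. Hence its minimizer is within $C\zeta/\mu$ of $Jx^*$.

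Consider an idealized run in which the queries of client $k$ in round $r+1$ are answered with $\tilde f_i\circ P_{U_{r,k}}$ in place of $\tilde f_i$. All subspaces from earlier rounds lie in $U_{r,k}$. So any such query $\theta$ is determined by the algorithm's randomness and the restriction of $J$ to $U_{r,k}$. Conditionally on these, rotational invariance gives
\[
\E\dist^2(J^\top\theta,U_{r,k})\le\frac{n\|\theta\|^2}{d-n}.
\]
By Markov's inequality, with probability $1-O(Q/d)$ every query has $\|\theta\|>\rho_1$ or $\dist(J^\top\theta,U_{r,k})<\rho_0$. On this event the idealized and actual runs coincide.

The idealized output $\hat\theta$ depends on $J$ only through the levels below $R$. If $\|\hat\theta\|>\rho_1$, it violates \eqref{eq:goal}. Otherwise the same estimate shows that level $R$ of $J^\top\hat\theta$ tends to zero in probability as $d\to\infty$, uniformly over algorithms. Then $\|\hat\theta-Jx^*\|\ge\|x^*_R\|-o(1)$. By \eqref{eq:strict}, choosing first $\zeta$ small and then $d$ large completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

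\section{Proofs for the Sampling Strategies}
\label{app:B}
Let $(W,t)$ be feasible in \eqref{eq:sdp}, so that $t\ge0$. For vectors $v_k$, put $y_i=\sum_kW_{ik}v_k$. The rows of $W$ sum to one, so the constraint implies
\begin{equation}
\label{eq:var}
\sum_ia_i\|y_i-\bar y\|^2\le\sum_kt_k\|v_k-v\|^2\quad\text{for every }v.
\end{equation}

\subsection{Proof of Theorem \ref{thm:alg}}
Gradient descent on an active client's local problem, started at $m$, stays in $V_{r,k}$ and converges to $\theta_k$. So Algorithm~\ref{alg} is a span method.

Put $e_i=\nabla f_i(\theta^*)-g_i$, so that $\theta^*-m=-\mu^{-1}\sum_ie_i$. Let $M=\diag(1/a_i)+\mu^{-1}\mathbf 1\mathbf 1^\top$ act on $C$-tuples of vectors, and define
\[
\Phi=\ip{e}{Me}=\sum_i\frac{\|e_i\|^2}{a_i}+\mu\|m-\theta^*\|^2 .
\]
Since $M^{-1}=\diag(a)-aa^\top/(L+\mu)$, the update is $g^+=g+\frac\eta2M^{-1}z$. Hence
\begin{equation}
\label{eq:step}
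\Phi^+=\Phi-\eta\ip{z}{e}+\frac{\eta^2}{4}\ip{z}{M^{-1}z}.
\end{equation}

\emph{The linear term.}
Write $x_k=\theta_k-m$ and $d_{ik}=\nabla f_i(\theta_k)-g_i$. Local optimality says that $\sum_iW_{ik}d_{ik}=-\lambda_kx_k$. Applying \eqref{eq:coco} in both directions gives
\[
\ip{d_{ik}-e_i}{\theta_k-\theta^*}\ge\|d_{ik}-e_i\|^2/a_i .
\]
Substitute $\theta_k-\theta^*=x_k+\mu^{-1}\sum_je_j$, multiply by $W_{ik}$ and sum. Using $\sum_kW_{ik}\|d_{ik}\|^2\ge\|d_i\|^2$, we obtain
\begin{equation}
\label{eq:lin}
\ip{z}{e}\ge\Phi+\Omega,\qquad\Omega=E+\sum_k\lambda_k\|x_k\|^2,
\end{equation}
where $E=\sum_i\|d_i\|^2/a_i$.

\emph{The quadratic term.}
Let $x_0=\sum_kt_kx_k/\tau$ and $\Sigma=\sum_kt_k\|x_k-x_0\|^2/\tau$. The definition of $\lambda_k$ and Jensen's inequality give
\begin{align*}
\Omega&\ge E+\mu\|\bar y\|^2+\sqrt{\tau\mu}\,(\Sigma+\|x_0\|^2),\\
\textstyle\sum_id_i&=-\mu\bar y-\sqrt{\tau\mu}\,x_0 .
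\end{align*}
The formula for $M^{-1}$ shows that
\[
\ip{z}{M^{-1}z}=\min_v\Big\{\sum_ia_i\|z_i-v\|^2+\mu\|v\|^2\Big\}.
\]
Take $v=-2\bar y-\sqrt{\tau/\mu}\,x_0$, so that $z_i-v=2d_i/a_i-(y_i-\bar y)$. By \eqref{eq:var} and Cauchy--Schwarz,
\begin{align*}
\tfrac14\ip{z}{M^{-1}z}
&\le\big(\sqrt E+\tfrac12\sqrt{\tau\Sigma}\big)^2\\
&\quad+\big(\sqrt\mu\|\bar y\|+\tfrac12\sqrt\tau\|x_0\|\big)^2\\
&\le\big(1+\tfrac14\sqrt{\tau/\mu}\big)\Omega=\Omega/\eta .
\end{align*}

With \eqref{eq:step} and \eqref{eq:lin}, this gives $\Phi^+\le(1-\eta)\Phi$. Initially $\|e_i\|\le a_i\|\theta^*\|$, so $\Phi\le(L+L^2/\mu)\|\theta^*\|^2\le\mu\kappa^2\|\theta^*\|^2$. The theorem follows from $\mu\|m-\theta^*\|^2\le\Phi$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:gap}}
For fixed $W$, SDP duality identifies the minimum over $t$ in \eqref{eq:sdp} with the maximum of $\operatorname{tr}(W^\top BW\Gamma)$ over $\Gamma\succeq0$ with $\Gamma_{kk}\le1$. This expression is convex in $W$ and linear in $\Gamma$, and both range over compact convex sets. Exchange minimum and maximum, and write $\Gamma$ as a Gram matrix:
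\begin{equation}
\label{eq:dual}
\tis=\max_{\|v_k\|\le1}\disp\big(\conv\{v_k:k\in\cK_i\}\big).
\end{equation}

\emph{The first inequality in \eqref{eq:gap}.}
Given a configuration, let $v_k$ be twice the component of $P_ke$ orthogonal to $e$. Then $\|v_k\|\le1$ and $\conv\{v_k:k\in\cK_i\}\subseteq2\cO_i'$. By \eqref{eq:dual}, $4\disp(\cO_i')\le\tis$.

\emph{The second inequality in \eqref{eq:gap}.}
The argument is a truncated form of the Gaussian formula for the Steiner point \cite{schneider}. Take maximizers $v_k$ in \eqref{eq:dual}, with $m$ and $u_i$ from Lemma~\ref{lem:disp}(a). For $w_k=v_k-m$, we have $\|w_k\|\le2$, and $\ip{u_i}{w_k}\ge\|u_i\|^2$ when $k\in\cK_i$.

Let $b=\sqrt{8\ln(4\Delta)}$. Draw a standard Gaussian vector $\xi$ and an independent $\omega$ uniform on $[-b,b]$. Put $Z=\{k:\ip{w_k}{\xi}\ge\omega\}$. Let $H$ be the finite-dimensional $L^2$ space of functions of $Z$, let $e=1$, and let $P_k$ be multiplication by $\mathbf 1\{k\notin Z\}$. Define
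\[
g_i=-a_i\,\E[\ip{u_i}{\xi}\mid Z].
\]
Then $g_i\perp e$, $\sum_ig_i=0$ and $\sum_i\|g_i\|^2/a_i\le\tis$.

For an $i$-word $\Pi$, we have $\Pi e=\mathbf 1\{h(\xi)<\omega\}$, where $h(\xi)$ is the maximum of $\ip{w_k}{\xi}$ over the clients occurring in $\Pi$. Let $h_b$ be $h$ clipped to $[-b,b]$. Averaging over $\omega$ and using Gaussian integration by parts,
\begin{align*}
\ip{g_i}{\Pi e}&=\frac{a_i}{2b}\E\big[\ip{u_i}{\xi}h_b(\xi)\big]\\
&=\frac{a_i}{2b}\E\big[\ip{u_i}{\nabla h(\xi)}\mathbf 1\{|h(\xi)|<b\}\big]
\ge\frac{a_i\|u_i\|^2}{4b}.
\end{align*}
For the last step, $\nabla h$ is almost everywhere one of the $w_k$ with $k\in\cK_i$, and $\Pr(|h|\ge b)\le2\Delta\exp(-b^2/8)=1/2$. Lemma~\ref{lem:disp}(b) now gives $4\disp(\cO_i')\ge\tis/(4b^2)$, as required.

\emph{A pattern with a logarithmic gap.}
Index both classes and clients by $\{-1,1\}^n$, for large $n$, and put $a_i=L2^{-n}$. Client $k$ holds class $i$ when their Hamming distance $d_H(i,k)$ is at most $n/4$.

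Take $v_k=k/\sqrt n$ and $g_i=a_i\,i/\sqrt n$. Then $\sum_ig_i=0$, $\sum_i\|g_i\|^2/a_i=L$, and $\ip{g_i}{v_k}\ge a_i/2$ for $k\in\cK_i$. By Lemma~\ref{lem:disp}(b) and \eqref{eq:dual}, $\tis\ge L/4$.

Now fix any configuration. Put $w_{ik}=7^{\,n-d_H(i,k)}/8^n$ and
\[
M_i=\sum_kw_{ik}(I-P_k),\qquad\tilde M_i=\sum_{k\in\cK_i}w_{ik}(I-P_k).
\]
The weights $w_{ik}$ describe flipping each coordinate of $i$ independently with probability $1/8$. By Hoeffding's inequality, $w:=\sum_{k\in\cK_i}w_{ik}\ge1-\exp(-n/32)\ge1/2$. Write $\tilde M_i=w(I-\hat P_i)$, where $\hat P_i$ is a convex combination of the $P_k$ with $k\in\cK_i$. For $b>0$,
\[
(I+b\tilde M_i)^{-1}=\frac1{1+bw}\sum_{j\ge0}\Big(\frac{bw}{1+bw}\Big)^j\hat P_i^{\,j}.
\]
The coefficients sum to one, and $\hat P_i^{\,j}e\in\cO_i$ for $j\ge1$. So $(I+b\tilde M_i)^{-1}e$ is within $4/b$ of $\cO_i$. Replacing $\tilde M_i$ by $M_i$ changes the inverse by at most $b\exp(-n/32)$ in norm.

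Let $b_0=\exp(n/128)$, $b_1=\exp(n/64)$ and
\begin{align*}
T_i&=\frac{128}{n}\int_{b_0}^{b_1}(I+bM_i)^{-1}\frac{db}{b}\\
&=\frac{128}{n}\big[\ln(M_i+I/b_0)-\ln(M_i+I/b_1)\big].
\end{align*}
By convexity, $\dist(T_ie,\cO_i)\le5\exp(-n/128)$.

If $d_H(i,i')=1$, then $M_i/7\preceq M_{i'}\preceq7M_i$. The logarithm is operator monotone \cite[Ch.~V]{bhatia}, so $\|T_i-T_{i'}\|\le256\ln(7)/n$. The Poincar\'e inequality on the cube \cite[Ch.~2]{odonnell} states that
\[
\E\|\psi-\E\psi\|^2\le\frac14\sum_{j=1}^n\E\|\psi(i)-\psi(i^{(j)})\|^2,
\]
where $i$ is uniform and $i^{(j)}$ has coordinate $j$ flipped. For $\psi(i)=T_ie$, the right side is $O(1/n)$. Therefore $\disp(\cO_i')\le\disp(\cO_i)=O(L/n)$, uniformly over configurations. Since $K=2^n$, the proof is complete. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:closed}}
\begin{lemma}
\label{lem:cert}
Suppose that $\|v_k\|\le1$, $\sum_ia_iu_i=0$, and $\ip{u_i}{v_k}=\|u_i\|^2$ whenever $k\in\cK_i$. Then $\tau^*\ge\sum_ia_i\|u_i\|^2$.
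\end{lemma}
\begin{proof}
Add one coordinate, put $e=(1,0)$, and let $P_k$ project onto the orthogonal complement of $(1,v_k)$. Then $\|P_ke\|^2\le1/2$. For an $i$-word $\Pi=P_{k_1}\cdots P_{k_j}$, we have $\ip{e}{\Pi e}\le\|P_{k_1}e\|\,\|P_{k_j}e\|\le1/2$. Each factor subtracts a multiple of some $(1,v_k)$, so
\[
e-\Pi e=\sum_{k\in\cK_i}c_k(1,v_k),\qquad\sum_kc_k\ge\tfrac12 .
\]
The vectors $g_i=-a_i(0,u_i)$ are orthogonal to $e$ and sum to zero. They satisfy $\ip{g_i}{\Pi e}=a_i\|u_i\|^2\sum_kc_k\ge a_i\|u_i\|^2/2$. Apply Lemma~\ref{lem:disp}(b).
\end{proof}

For a regular pattern, take $W=N/\Delta$. The constant vectors form a top singular pair of $N$, and $C\Delta=Ks$. Hence $W^\top BW\preceq(L\sigma^2/K)I$, and
\begin{equation}
\label{eq:reg}
\tau^*\le\tis\le L\sigma^2 .
\end{equation}

\emph{Part (a).}
Let $\phi_1,\dots,\phi_C$ be unit vectors with pairwise inner products $-1/(C-1)$, so that they sum to zero. Let $v_k$ be the unit vector along $\sum_{i\in S_k}\phi_i$. For $i\in S_k$,
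\[
\ip{\phi_i}{v_k}=\sigma_0:=\sqrt{\frac{C-s}{s(C-1)}} .
\]
Lemma~\ref{lem:cert} with $u_i=\sigma_0\phi_i$ gives $\tau^*\ge L\sigma_0^2$. In a design, $NN^\top$ has diagonal entries $\Delta$ and off-diagonal entries $\Delta(s-1)/(C-1)$. So $\sigma=\sigma_0$, and \eqref{eq:reg} gives equality.

\emph{Part (b).}
By (a) and \eqref{eq:reg}, $\sigma>0$. Choose matching orthonormal bases of the left and right singular spaces of $N/\sqrt{s\Delta}$ for the value $\sigma$, orthogonal to the constants. Let their dimension be $n$, and let $\phi_i,\psi_k\in\R^n$ be the rows of the two basis matrices.

A relabeling that preserves $N$ acts on both bases by the same orthogonal matrix. Edge-transitivity therefore gives $\|\phi_i\|^2=n/C$ and $\|\psi_k\|^2=n/K$. It also makes $\ip{\phi_i}{\psi_k}$ constant over the $C\Delta$ incident pairs, and these inner products sum to $n\sigma\sqrt{s\Delta}$. After normalizing the vectors, each such inner product equals $\sigma$. Apply Lemma~\ref{lem:cert} with $v_k=\psi_k/\|\psi_k\|$ and $u_i=\sigma\phi_i/\|\phi_i\|$. This gives $\tau^*\ge L\sigma^2$, which matches \eqref{eq:reg}.

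\emph{Part (c).}
Put $\alpha=\alpha_1\alpha_2/(\alpha_1+\alpha_2)$. For the stated $W$ and $v\in\R^2$,
\[
v^\top W^\top BWv=\alpha(v_1-v_2)^2\le2\alpha(v_1^2+v_2^2),
\]
so $\tis\le4\alpha$. Conversely, take $e=(1,0)$, and let $P_1$ and $P_2$ project onto the lines through $(1,1)$ and $(1,-1)$. The two kinds of unshared classes have $\cO_i'=\{(0,\frac12)\}$ and $\cO_i'=\{(0,-\frac12)\}$. Hence $\disp(\cO_i')\ge\alpha$ and $\tau^*\ge4\alpha$. \hfill$\square$

\end{document}
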